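# On the Slowest Estimation Rates in Identifiable Softmax Gating Mixtures of Polynomial Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial experts $(a^\top x+b)^p$ are regarded as a poor choice for the softmax gating mixture of experts (MoE). Nguyen, Ho and Rinaldo obtained estimation rates for them that are slower than every polynomial, and suggested that the rates may be as slow as $1/\log n$. Their bound comes from parameter changes that leave the regression function fixed. We determine how much of it survives when the true mixture of $k$ experts is identifiable. The rate is then always polynomial, of the form $n^{-1/(2r)}$, and the worst exponent $r$ depends sharply on the degree. For linear experts it lies between $ck^{1/6}$ and $2k-1$, and it equals $1$ when the expert slopes are distinct. For every degree $p\ge2$ it is $2^{\Theta(k)}$. The example attaining this order is exactly specified and has a scalar input, equally spaced gating slopes and pairwise distinct experts. We also find the limit law of the least squares error in this example.

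## 1. Introduction

A softmax gating mixture of experts (Jacobs et al., 1991) averages several simple predictors with weights that depend on the input. Its experts can be interpreted only if they can be recovered from data, so it is natural to ask how slow that recovery can be.

For probabilistic mixtures, slow rates usually arise when several fitted components approach one true component. Heinrich and Kahn (2018) found the local minimax rate $n^{-1/(4s+2)}$ for $s$ superfluous components. Nguyen et al. (2023) related the rates in the softmax gating Gaussian MoE to a polynomial system, whose order Zhang and Zhang (2026) showed to be twice the number of merging experts. These exponents are linear in the number of components. Singular points also occur in some exactly specified mixtures (Ho and Nguyen, 2019).

Nguyen, Ho and Rinaldo (2024) studied least squares estimation when only the regression function is an MoE. Their Theorem 4.6 gives linear experts a minimax rate slower than every polynomial, and they treat higher degrees as similar. Their later work (2025) concludes that linear experts need exponentially many samples.

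That lower bound uses a spare expert. An expert $h$ can be replaced by two experts $h\pm t$ with the same gating slope and half the weight, without changing the regression function. The bound therefore reflects non-identifiability. It leaves open how slowly experts are estimated when the regression function does determine them, which is the question we answer.

**Set-up.** We observe $Y_i=f_{G_*}(X_i)+\varepsilon_i$ for $i\le n$. The inputs $X_i\in\mathbb R^d$ are i.i.d. with law $\mu$, and the noise variables are i.i.d. $\mathcal N(0,\nu)$, independent of the inputs. A mixture $G$ is a list of atoms $(\log w_i,\beta_i,a_i,b_i)\in\Theta$, with experts $h_i(x)=(a_i^\top x+b_i)^p$ and regression function

$$
f_G=\frac{N_G}{D_G},\qquad N_G=\sum_i w_ih_i(x)e^{\beta_i^\top x},\qquad D_G=\sum_i w_ie^{\beta_i^\top x}.
$$

The truth $G_*$ has $k\ge2$ atoms. The least squares estimator (LSE) $\widehat G_n$ minimizes $\sum_i(Y_i-f_G(X_i))^2$ over the set $\mathcal G_k(\Theta)$ of mixtures with at most $k$ atoms.

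**Challenges.** Our main example has to overcome two obstacles.

**(C.1) The model is shallow.** Experts are added and never composed, so nothing obviously makes an exponent grow geometrically. We multiply $N_G$ and $D_G$ by a common factor, a symmetry that Zhang and Zhang (2026) used to exhibit non-identifiability in the Gaussian MoE. In our example the result has $k$ experts only if every coefficient of its numerator is a $p$-th power. We make these conditions encode

$$
\tau_0^2=0,\qquad \tau_s^2=\tau_{s-1}\quad(1\le s<m).\tag{1}
$$

This is the classical system with Łojasiewicz exponent $2^m$ (see Kollár, 1999, Example 1).

**(C.2) The example must be small and identifiable.** Multiplication imposes every translate of each condition. We must neutralize the unwanted translates and exclude all other common factors, using only $O(m)$ experts.

**Table 1.** Bounds on the worst exponent $r$ over identifiable mixtures of at most $k$ experts. The corresponding rate is $n^{-1/(2r)}$.

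| Experts | Lower bound | Upper bound |
|---|---|---|
| Linear, distinct $a_j^*$ | $1$ | $1$ |
| Linear | $ck^{1/6}$ | $2k-1$ |
| Degree $p\ge2$, even with distinct $a_j^*$ | $2^{\lfloor k/K_p\rfloor}$ | $(p+1)k\,3^{k-1}$ |

**Overall contributions.** Table 1 collects our results.

**1. Polynomial rates.** Identifiability rules out logarithmic rates, with explicit exponents that do not depend on $d$ (Theorems 3.1 and 4.1).

**2. Linear experts.** The interaction between gates and experts does not affect the exponent when the expert slopes are distinct. In the worst case it makes the exponent polynomial in $k$ (Theorems 3.1 and 3.2).

**3. Higher degrees.** For every $p\ge2$ the worst exponent is exponential in $k$, and the LSE converges exactly this slowly at a fixed truth (Theorem 4.2).

**Practical implications.** Linear experts need not be sample inefficient when their number is correct. However, guarantees for linear experts cannot be carried over to quadratic ones.

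**Outline.** Section 2 defines the exponent. Sections 3 and 4 treat linear and higher-degree experts, and Section 5 discusses limitations. All proofs are in Appendix A.

**Notations.** The norm of a function is its $L^2(\mu)$ norm. Constants in $\lesssim$ and $\asymp$ may depend on $G_*,\Theta,\mu,\nu$. We abbreviate $f_{G_*},N_{G_*},D_{G_*}$ to $f_*,N_*,D_*$.

## 2. From the Regression Function to the Experts

**Loss.** To remove the translation invariance of the softmax, set
$$\omega_i=\Big(w_i\big/\textstyle\sum_jw_j,\ \beta_i-\bar\beta,\ h_i\Big),$$
where $\bar\beta$ is the average gating slope and $h_i$ is identified with its coefficient vector. For two mixtures of the same size, let

$$
\mathcal D(G,G')=1\wedge\min_\pi\sum_i\|\omega_i-\omega'_{\pi(i)}\|,
$$

with the minimum over permutations. For different sizes, let $\mathcal D=1$. This is a pseudometric.

**Assumptions.** The following hold throughout.

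**(A.1)** The set $\Theta$ is compact and contains the true atoms in its interior. The law $\mu$ has bounded support and a Lebesgue density.

**(A.2)** If $p\ge2$, no true expert is identically zero.

**(A.3)** The truth is *identifiable*: if $G\in\mathcal G_k(\Theta)$ and $f_G=f_*$, then $\mathcal D(G,G_*)=0$.

Theorem 2.1 of Nguyen, Ho and Rinaldo (2024), which needs only compactness and bounded Lipschitz experts, gives

$$
\|f_{\widehat G_n}-f_*\|=O_P\big(\sqrt{\log n/n}\big).\tag{2}
$$

**Definition 2.1 (Exponent).** A number $r$ is *admissible* if $\|f_G-f_*\|\gtrsim\mathcal D(G,G_*)^r$ on $\mathcal G_k(\Theta)$. The *exponent* $r(G_*)$ is the infimum of the admissible numbers. A *slow curve of order $r$* is a family $G_t\in\mathcal G_k(\Theta)$ with $\mathcal D(G_t,G_*)\asymp t$ and $\|f_{G_t}-f_*\|\lesssim t^r$ as $t\downarrow0$.

**Proposition 2.2.** *If $r$ is admissible, then $\mathcal D(\widehat G_n,G_*)=O_P((\log n/n)^{1/(2r)})$. If there is a slow curve of order $r$, then $r(G_*)\ge r$ and, for suitable $t_n\to0$,*

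$$
\inf_{\overline G_n}\ \max_{G\in\{G_*,G_{t_n}\}}\mathbb E_G\,\mathcal D(\overline G_n,G)\gtrsim n^{-1/(2r)},
$$

*where the infimum is over all estimators.*

The proof is in Appendix A.1.

## 3. Linear Experts

We begin with $p=1$.

**Theorem 3.1.** *For linear experts, $r=2k-1$ is admissible. If $a_1^*,\dots,a_k^*$ are pairwise distinct, then $r=1$ is admissible.*

The proof is in Appendix A.2.

**Example.** Nguyen, Ho and Rinaldo (2024, Appendix C) simulate $f_*=(h_1^*e^x+h_2^*)/(e^x+1)$ with $h_1^*=2-x$ and $h_2^*=2+x$. They report the rate $n^{-0.06}$ for $k=2$.

This truth is identifiable. In $N_GD_*=N_*D_G$, the extreme frequencies force two distinct gating slopes $\beta_1>\beta_2$, carrying $h_1^*$ and $h_2^*$. The remaining terms give $w_1e^{\beta_1x}=w_2e^{(\beta_2+1)x}$. By Theorem 3.1, the LSE therefore has error $O_P(\sqrt{\log n/n})$, and the reported rate cannot be its asymptotic rate in $\mathcal D$.

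Those authors attribute slow rates to the identity $\partial_\beta\partial_bF=\partial_aF$ for $F=e^{\beta x}(ax+b)$. The next theorem shows that this interaction can also slow down identifiable mixtures.

**Theorem 3.2.** *Let $d=p=1$. For every integer $r\ge2$ there are $\Theta$ and an identifiable $G_*$, with $k\le Cr^6$ experts for an absolute constant $C$, that has a slow curve of order $r$.*

The proof is in Appendix A.4. The interaction says that a $\beta$-derivative of $e^{\beta x}$ can be imitated by an expert slope. We let the gates approximate this derivative by a finite-difference formula of high order.

## 4. Experts of Higher Degree

For $p\ge2$ the experts no longer form a vector space, and the worst case changes.

**Theorem 4.1.** *For $p\ge2$, the number $r=(p+1)k\,3^{k-1}$ is admissible.*

The proof is in Appendix A.2. Our main result shows that exponential growth is unavoidable.

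**Theorem 4.2.** *Let $d=1$ and $p\ge2$. There is an integer $K_p$ with the following property. For every $m\ge1$ there is a mixture $G_*$ of $k=K_pm$ experts, with gating slopes $0,1,\dots,k-1$ and pairwise distinct $a_j^*>0$, such that whenever (A.1) holds and the gating slopes allowed by $\Theta$ lie in $[-\frac13,k-\frac23]$:*

*(a) $G_*$ is identifiable.*

*(b) The number $r=2^m$ is admissible, and there is a slow curve of order $r$. In particular, $r(G_*)=2^{k/K_p}$.*

*(c) For a constant $c>0$ and $Z\sim\mathcal N(0,1)$,*

$$
n^{1/(2r)}\,\mathcal D(\widehat G_n,G_*)\ \xrightarrow{d}\ c\,\max(Z,0)^{1/r}.
$$

The proof is in Appendix A.5. We make three comments.

**(i)** By Proposition 2.2, no estimator beats $n^{-1/2^{m+1}}$ locally uniformly. As $\delta\to0$, accuracy $\delta$ requires $\delta^{-2^{\Theta(k)}}$ observations, and Theorem 4.1 shows that this order suffices at every identifiable truth.

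**(ii)** The slow curve moves an expert function at first order, so the slow rate is a rate of expert estimation. The curve does not move the gating slopes, so the lower bound persists when they are known.

**(iii)** The set $\Theta$ may be a box. After the weights are rescaled, $G_*$ satisfies all four standing assumptions of Nguyen, Ho and Rinaldo (2024), and every expert depends on the input.

## 5. Conclusions

Identifiable mixtures of polynomial experts always have polynomial estimation rates. The worst exponent is polynomial in $k$ for degree one and exponential in $k$ for every higher degree.

**Limitations.**

**(L.1)** We do not determine the exact power of $k$ for linear experts. The example of Theorem 3.2 also repeats some experts behind different gates, and its parameter space is not convex.

**(L.2)** The upper bounds are pointwise in $G_*$, and identifiability is relative to $\Theta$. The examples are worst cases, and our constant $K_p$ is very large.

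**Future directions.** It would be interesting to close the gap in (L.1) and to find the smallest identifiable mixture with $r(G_*)>1$.

## Appendix A. Proofs of Main Results

We use two facts freely. An analytic function that vanishes $\mu$-almost everywhere vanishes identically. Exponentials with distinct frequencies are linearly independent over the polynomials.

### A.1 Proof of Proposition 2.2

The first claim follows from (2), and $r(G_*)\ge r$ follows from the definition. The Kullback–Leibler divergence between the sample laws under $G_t$ and $G_*$ is $n\|f_{G_t}-f_*\|^2/(2\nu)$. Take $t_n=cn^{-1/(2r)}$ with $c$ small. By Pinsker's inequality, the total variation distance is at most $1/2$. The triangle inequality then shows that the two risks sum to at least $\mathcal D(G_{t_n},G_*)/2\gtrsim t_n$. ∎

### A.2 Proofs of Theorems 3.1 and 4.1

**Step 1: Localization.** The true gating slopes are distinct. Otherwise we could move a little weight between two atoms with the same slope and rescale their experts to keep each $w_ih_i$ fixed, contradicting (A.3). Order the true slopes by a linear functional that separates them.

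By compactness and (A.3), $\|f_G-f_*\|$ is bounded away from zero wherever $\mathcal D(G,G_*)$ is. So we may assume that $\mathcal D(G,G_*)$ is small. Relabel the atoms, translate the gates so that $(w_1,\beta_1)=(w_1^*,\beta_1^*)$, and for even $p$ choose the signs of the $(a_i,b_i)$. The remaining parameters $\theta$ then satisfy $\|\theta-\theta_*\|\asymp\mathcal D(G,G_*)$ by (A.2). By (A.1), every $\theta$ near $\theta_*$ belongs to the model.

Put $\epsilon=\|f_G-f_*\|$, $\rho=\max_i\|\beta_i-\beta_i^*\|$ and

$$
E_G=N_GD_*-N_*D_G=\sum_{i,j}w_iw_j^*(h_i-h_j^*)e^{(\beta_i+\beta_j^*)^\top x}.
$$

Then $\|E_G\|\asymp\epsilon$.

**Step 2: Derivatives of $E_G$.** We claim that $\|\partial^\alpha E_G\|\lesssim\epsilon$ for each fixed multi-index $\alpha$.

In each coordinate, $E_G$ solves a monic linear differential equation of order $q=(p+1)k^2$ with bounded constant coefficients. Hence $|\partial^\alpha E_G(0)|\le C^{|\alpha|}J(E_G)$ for all $\alpha$, where
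$$J(E)=\max_{\alpha\in\{0,\dots,q-1\}^d}|\partial^\alpha E(0)|.$$
This gives $\|\partial^\alpha E_G\|\lesssim J(E_G)$.

The same bound shows that any sequence of functions $E_G/J(E_G)$ has a subsequence converging locally uniformly on $\mathbb C^d$. The limit is entire with $J=1$, so it is nonzero in $L^2(\mu)$. Thus $J(E_G)\lesssim\|E_G\|$, which proves the claim.

**Step 3: Gating slopes.** We show that

$$
\rho^{(p+1)k-1}\lesssim\epsilon.\tag{3}
$$

The argument uses interpolation, in the spirit of the moment comparisons of Wu and Yang (2020).

Assume $\rho>0$. Fix a basis of $\mathbb R^d$ in which every vector $\xi$ separates the distinct sums $\beta_i^*+\beta_j^*$. For one basis vector, the numbers $\delta_i=\xi^\top(\beta_i-\beta_i^*)$, which include $\delta_1=0$, have range $\gtrsim\rho$. So there are a proper nonempty set $\mathcal J$ of indices and a number $\gamma\asymp\rho$ such that $|\delta_i-\delta_{i'}|\ge2\gamma$ for $i\in\mathcal J$ and $i'\notin\mathcal J$.

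Call the distinct values of $\xi^\top(\beta_i+\beta_j^*)$ *nodes*, and mark those with $i\in\mathcal J$. The nodes form groups of size at most $k$, at mutual distance $\gtrsim1$. Marked and unmarked nodes are at least $2\gamma$ apart.

Let $\chi$ be the Hermite interpolant that equals $1$ at marked nodes and $0$ at unmarked nodes, with its first $p$ derivatives vanishing at all nodes. Its Newton coefficients have the form

$$
\frac1{2\pi\mathrm i}\oint\frac{d\zeta}{\prod_l(\zeta-\zeta_l)},
$$

where each node occurs at most $p+1$ times among the $\zeta_l$. The contour bounds the union of the discs of radius $\gamma$ around the marked nodes. It has length $O(\gamma)$ and stays at distance at least $\gamma$ from all nodes. Each of its points is close to only one group. Hence the coefficients of $\chi$ are $O(\rho^{1-(p+1)k})$.

Let $G^{\mathcal J}$ be the submixture indexed by $\mathcal J$. Since the experts have degree at most $p$, we have $\chi(\xi^\top\nabla)E_G=E_{G^{\mathcal J}}$. Step 2 gives $\|E_{G^{\mathcal J}}\|\lesssim\epsilon\rho^{1-(p+1)k}$. The left side is bounded below near $G_*$, because (A.3) forbids a proper submixture of $G_*$ to represent $f_*$. This proves (3).

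**Step 4: Weights and experts.** Let $\mathbf y=(w_i,w_ih_i)_i$, viewed in the space where the second entries are arbitrary polynomials of degree at most $p$. Resetting the gating slopes to their true values changes $E_G$ by $O(\rho)$ and leaves a linear function of $\mathbf y$. Let $\mathcal L$ be the affine space on which this function vanishes and $w_1=w_1^*$. Some $\mathbf y'\in\mathcal L$ satisfies $\|\mathbf y-\mathbf y'\|\lesssim\epsilon+\rho$. On $\mathcal L$, the weights determine the other entries through $N=f_*D$. So $\dim\mathcal L\le k-1$.

If $p=1$, every point of $\mathcal L$ near $\mathbf y_*$ is a mixture representing $f_*$. Hence $\mathcal L=\{\mathbf y_*\}$, and (3) gives $\mathcal D(G,G_*)\lesssim\epsilon+\rho\lesssim\epsilon^{1/(2k-1)}$.

Let $p\ge2$. Near a nonzero $p$-th power, the $p$-th powers of affine functions are the common zeros of finitely many quadratics. These are the $2\times2$ minors of a flattening of the symmetric coefficient tensor. Let $Q$ be the sum of their squares over all $k$ entries. By (A.3), $\mathbf y_*$ is an isolated zero of $Q$ on $\mathcal L$.

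We use the theorem of Gwoździewicz (1999), stated as Theorem 2 in Kollár (1999): *a real polynomial of degree $D$ in $N$ variables with a strict local minimum $0$ at the origin is at least $c\|\cdot\|^{(D-1)^N+1}$ near the origin, for some $c>0$.* Since the quadratics vanish at $\mathbf y$, it yields

$$
\|\mathbf y'-\mathbf y_*\|^{3^{k-1}+1}\lesssim Q(\mathbf y')\lesssim(\epsilon+\rho)^2.
$$

Thus $\mathcal D(G,G_*)^{3^{k-1}}\lesssim\epsilon+\rho$, and (3) proves Theorem 4.1.

**Step 5: Distinct expert slopes.** Let $p=1$ with distinct $a_j^*$. Suppose the derivative of $E_G$ at $\theta_*$ vanishes in a direction $\dot\theta$.

If some $\dot\beta_i\ne0$, take the least such $i$, so that $i\ge2$. Every other pair $(i',j)$ with $\beta_{i'}^*+\beta_j^*=\beta_i^*+\beta_1^*$ has $i'<i$. The coefficient of this frequency therefore has quadratic part
$$w_i^*w_1^*(\dot\beta_i^\top x)\,(a_i^*-a_1^*)^\top x\ne0,$$
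a contradiction.

Hence all $\dot\beta_i$ vanish, and the direction is tangent to $\mathcal L=\{\mathbf y_*\}$. So $\dot\theta=0$. The derivative is injective, which gives $\epsilon\gtrsim\|\theta-\theta_*\|$ and completes Theorem 3.1. ∎

### A.3 Blocks and Identifiability

Both examples take $d=1$ and $z=e^x$. We write $[A]_j$ for the coefficient of $z^j$ in $A$.

A *block* is a pair $(D,N)$ of Laurent polynomials in $z$. The coefficients of $D$ are real, and those of $N$ are polynomials in $x$ of degree at most $p$. Fix a polynomial $C_*(z)$ of degree $L$ with $C_*(0)=1$. If the extreme exponents of a block are $j_1$ and $j_2$, its *window* is the integer interval $[j_1,j_2+L]$.

Given finitely many blocks, multiply each by a power of $z$ so that their windows become consecutive disjoint intervals starting at $0$. Call the sum $(D_0,N_0)$. When $\deg C\le L$, the product $C\cdot(D_0,N_0)$ can be computed block by block. We refer to positions in a window by their unshifted exponents.

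The truth will be given by $(D_*,N_*)=C_*\cdot(D_0,N_0)$, with one atom for each element of the set $S$ of exponents of $D_*$.

In both examples $N_0\ne0$ and the constant term of $D_0$ can be perturbed. We may therefore assume that $D_0$ and $N_0$ are coprime in $\mathbb R[x,z]$. Indeed, $D_0$ need only avoid the finitely many complex $z$ at which $N_0$ vanishes identically in $x$.

**Lemma A.1.** *Suppose that the gating slopes allowed by $\Theta$ in each coset of $\mathbb Z$ lie in a translate of $S$. Then $G_*$ is identifiable provided that:*

**(U)** *If $\deg C\le L$ and $C\cdot(D_0,N_0)=(D_G,N_G)$ for a mixture $G$ of at most $k$ atoms with slopes in $S$, then $C$ is proportional to $C_*$.*

*Proof.* Let $f_G=f_*$, so that $N_GD_0=N_0D_G$. This identity holds separately for each class of atoms whose slopes agree modulo $1$. Translate one nonempty class into $S$. By coprimality, its denominator and numerator are $C\cdot(D_0,N_0)$ for a polynomial $C$ with $\deg C\le L$. By (U), this class uses all $k$ slopes. It is therefore all of $G$, with one atom per slope, and $\mathcal D(G,G_*)=0$. ∎

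We also use exponents $e_u$, which are the numbers $10^0-1,10^1-1,10^2-1,\dots$ assigned to the elements $u$ of a finite index set. An integer has at most one expression $\sum_un_ue_u$ with integers $|n_u|\le4$ and $\sum_un_u=0$. We call the $n_u$ its *coordinates*.

### A.4 Proof of Theorem 3.2

**Step 1: The equations.** Define the $r\times r$ matrix $\Gamma$ by $\sum_l\Gamma_{il}\varphi(l)=\varphi'(i)$ for all polynomials $\varphi$ of degree less than $r$. Its kernel consists of the constant vectors.

Let $I=\{1,\dots,r\}\times\{0,\dots,r+3\}$, and call $i$ the *cluster* of $(i,j)$. Consider the equations

$$
c_{i,j}-c_{i,0}=0\quad(j\ge2),\qquad \sum_l\Gamma_{il}c_{l,0}-x(c_{i,1}-c_{i,0})=0.\tag{4}
$$

Real numbers $c_u$ satisfy (4) identically in $x$ exactly when they are all equal. On the other hand, Taylor expansion gives $\sum_l\Gamma_{il}e^{ltx}=txe^{itx}+O(t^r)$. So the functions

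$$
c_{i,j}=(1+t\mathbf 1_{j=1})e^{itx}\tag{5}
$$

satisfy (4) up to $O(t^r)$, uniformly for bounded $x$.

**Step 2: The blocks.** Let $C_*=\sum_{u\in I}z^{e_u}$. The first block is $(\kappa,0)$, with $\kappa>0$ chosen for coprimality.

Write an equation of (4) as $\sum_{u\in A}q_u(x)c_u=0$. Here $|A|\le r+1$, and $A$ meets each cluster at most twice. For each $v\in I$ we can therefore choose distinct indices $v_u$, for $u\in A$, in the cluster of $v$ and outside $A\cup\{v\}$. The block of this equation is

$$
D=\sum_{u\in A}\sum_{v\ne u}z^{e_v-e_{v_u}-e_u},\qquad N=\sum_{u\in A}q_u(x)z^{-e_u}.
$$

The exponents of $C_*D$ have the form $g=e_l+e_v-e_{v_u}-e_u$. We claim that $g\ne0$ and that $g$ determines the cluster of $l$.

- If $l\ne u$, then $u$ is the only element of $A$ at which $g$ has a negative coordinate.
- If $l=u$, there is no such element, and $g=e_v-e_{v_u}$ determines $v$ and $v_u$, hence $u$.

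In both cases $g\ne0$ and $u$ is determined. Summing the coordinates of $g+e_u$ over each cluster then identifies the cluster of $l$.

The nonzero exponents of $C_*N$ have the form $e_v-e_u$. Each appears among the $g$ above with $l=v_u$, and so belongs to the cluster of $v$.

**Step 3: The curve.** Multiply $(D_0,N_0)$ by $\sum_uc_uz^{e_u}$, with $c_u$ as in (5). By Step 2, at each $g\in S$ the denominator coefficient is a positive number times $e^{itx}$. The numerator coefficient is an affine function times $e^{itx}$, for the same $i$. These define an atom with gating slope $g+it$.

The only other terms are the residuals of (4), at position $0$ of each equation block. Deleting them defines $G_t$, with $G_0=G_*$ and $\|f_{G_t}-f_*\|=O(t^r)$. The atoms are smooth in $t$, and different clusters move at different speeds. Hence $\mathcal D(G_t,G_*)\asymp t$.

**Step 4: Identifiability and size.** Take $\Theta$ satisfying (A.1) with gating slopes in $S+[-\frac13,\frac13]$. In (U), the first block forces $C=\sum_uc_uz^{e_u}$. Position $0$ of an equation block is not in $S$, so the numerator vanishes there. Hence (4) holds and $C$ is proportional to $C_*$. Lemma A.1 gives identifiability.

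An equation block contributes at most $|A||I|^2$ atoms, and the sizes $|A|$ sum to at most $3|I|$. So $k\le|I|+3|I|^3=O(r^6)$. ∎

### A.5 Proof of Theorem 4.2

**Step 1: Notation.** Let $U=x$, $V=x+1$ and $\mathcal H=\{(ax+b)^p:a,b\in\mathbb R\}$. Since $p\ge2$,

$$
\lambda U^p+\lambda'V^p\in\mathcal H\ \Longrightarrow\ \lambda\lambda'=0.\tag{6}
$$

For $0\le u\le p$, let $\ell_u=U+uV$ and $\kappa_u=(-1)^{p-u}\binom pu/p!$. Define linear forms $T_j$ by

$$
\sum_{u=0}^p\kappa_uc_u\ell_u^p=\sum_{j=0}^p\binom pjT_j(c)U^jV^{p-j}.\tag{7}
$$

The $\ell_u^p$ are linearly independent, so $T_0,\dots,T_p$ determine $c_0,\dots,c_p$. When all $c_u=1$, the left side is a normalized $p$-th finite difference and equals $V^p$.

Let $I=\{0,\dots,p+4\}$, and call its last four elements *spare*. Put

$$
K=\{e_i:i\in I\},\quad B=\max K,\quad W=4B,\quad y=z^m,\quad P(y)=\sum_{i\in I}y^{e_i}.
$$

Take $C_*=(1+z+\dots+z^{m-1})P(y)$, so that $L=(B+1)m-1$. Every $C$ of degree at most $L$ is uniquely $\sum_{s=0}^{m-1}z^sC_s(y)$ with $\deg C_s\le B$. We call $C$ *sparse* if $C_s=\sum_ic_{s,i}y^{e_i}$ for every $s$, and we then write $c_s=(c_{s,i})_i$.

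Every block will have extreme exponents $\pm Wm$. Its window thus consists of the positions $(s,g):=s+mg$ with $0\le s<m$ and $-W\le g\le W+B$. The next lemma lets us fill all the positions that a condition does not use.

**Lemma A.2.** *Let $A\subset I$ omit at least four indices, and let $O\subset\{e_i+e_l-2e_u:i,l\in I,\ u\in A\}$. Let $F_O$ be the sum of $y^\sigma$ over all integers $|\sigma|\le W$ with $(\sigma+K)\cap O=\emptyset$. Then the exponents of $y$ in $PF_O$ are exactly $[-W,W+B]\setminus O$.*

*Proof.* We must cover each $g\notin O$ in this range by a permitted translate of $K$. Note that $O\subset[-2B,2B]$. For $g<-W+B$ take $\sigma=g$, and for $g>W$ take $\sigma=g-B$.

For the remaining $g$, try $\sigma=g-e_o$ with $o\notin A$. If this fails, then $g=e_o-e_v+e_i+e_l-2e_u$ with $u\in A$, and $v\ne o$ because $g\notin O$. So $g$ has a positive coordinate at $o$, and it has at most three positive coordinates. One of four choices of $o$ therefore succeeds. ∎

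**Step 2: The blocks.** Each block contains its own Laurent polynomial $R=\sum_{|j|\le Wm}R_jz^j$, with all $R_j\in(1,2)$. The constant $M$ is large and depends only on $p$.

*The power block.* For $0\le u\le p$, let $O_u=\{e_i+e_l-2e_u:i,l\in I,\ l\ne u\}$. The only negative coordinate of an element of $O_u$ is at $u$. So these sets are disjoint and omit $0$. With $O=\{0\}\cup\bigcup_uO_u$, take $D=R$ and

$$
N=\sum_{u=0}^p\ell_u^p\Big(\kappa_uy^{-e_u}+M\sum_{l\ne u}y^{e_l-2e_u}\Big)+V^pF_O.
$$

For sparse $C$, the coefficient of $CN$ at $(s,0)$ is (7) evaluated at $c_s$. If $C$ is also near $C_*$, the coefficient at $(s,g)$ is a positive multiple of $\ell_u^p$ for $g\in O_u$, and of $V^p$ for $g\notin O$.

*Six equation blocks.* Take $D=R$ and

$$
N=U^py^{-e_o}+V^p(\Lambda+MF_O),\qquad O=K-e_o.
$$

Here $\Lambda$ is listed below, and $o$ is a spare index not used in $\Lambda$. We write $\widehat T_j$ for $T_j$ with each $c_u$ replaced by $y^{-e_u}$.

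| $\Lambda$ | Residual at stage $s$ |
|---|---|
| $\widehat T_0-y^{-e_i}$, for each spare $i$ | $T_0(c_s)-c_{s,i}$ |
| $(1-z-z^{1-m})\widehat T_0$ | $T_0(c_s)-T_0(c_{(s-1)\bmod m})$ |
| $\widehat T_2-z\widehat T_1$ | $T_2(c_s)-T_1(c_{s-1})$, with $c_{-1}=0$ |

For $g\in O$ and $u\ne o$, we have $g+e_u\in K$ only when $g=0$. Also $g+e_u\pm1\notin K$, since all $e_i$ are multiples of $9$. Hence, for sparse $C$, the coefficient of $CN$ at $(s,0)$ is

$$
c_{s,o}U^p+(\text{residual at stage }s)\,V^p.\tag{8}
$$

If $C$ is also near $C_*$, the other coefficients are positive multiples of $U^p$ for $g\in O$, and of $V^p$ for $g\notin O$.

*Confining blocks.* Call a polynomial *close to $P$* if it equals $P+\sum_{l=1}^B\delta_ly^l$ with all $|\delta_l|\le\gamma$. We choose $0<\gamma<1/(2B)$, depending only on $p$, with the following property:

**(P)** In the first equation block, $\Lambda+MF_O$ times any polynomial close to $P$ has a positive coefficient at $y^g$ for all $g\in[-W,W+B]\setminus O$.

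This is possible because that block's numerator is a Laurent polynomial in $y$ that does not depend on $m$.

For $Q=\sum_{l=0}^BQ_ly^l$, consider the $2B$ linear forms
$$\phi(Q)=\gamma Q_0\pm(Q_l-P_lQ_0),\qquad 1\le l\le B.$$
They are positive at $P$. They are all nonnegative exactly when $Q$ is a nonnegative multiple of a polynomial close to $P$.

For each $\phi$ we build $\Delta=\sum_{|\sigma|\le W}\Delta_\sigma y^\sigma$. First choose $\Delta_{-B},\dots,\Delta_0$ so that the constant term of $Q\Delta$ is $\phi(Q)$. Then choose $\Delta_1,\dots,\Delta_W$ and $\Delta_{-B-1},\dots,\Delta_{-W}$ successively, each large and positive. Because $P_0=P_B=1$, this makes every coefficient of $P\Delta$ in $[-W,W+B]$ positive. The block is $(\Delta,V^pR)$.

**Step 3: The truth.** Assemble the $2B+7$ blocks, with the power block first. All residuals vanish at $C_*$. In every window, the coefficients of $C_*D_0$ are positive, and those of $C_*N_0$ are positive multiples of $V^p$ or of some $\ell_u^p$. This defines $G_*$, with gating slopes $0,\dots,k-1$ and

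$$
k=K_pm,\qquad K_p=(2B+7)(9B+1).
$$

Index the atoms by their gating slopes, and let $\alpha_j=(a_j^*)^p>0$ be the leading coefficient of expert $j$. It equals a constant times $[C_*R]_j^{\pm1}$, for the suitably shifted $R$ of its block.

Different positions of one block involve different sets of coefficients of $R$. To see this, compare the extreme indices that occur, using $L\le Wm$. Different blocks have separate polynomials $R$. So no equation $\alpha_j=\alpha_{j'}$ with $j\neq j'$ holds identically in the coefficients of the $R$'s. A generic choice makes the $\alpha_j$ distinct and $D_0,N_0$ coprime.

**Step 4: Identifiability.** We verify (U). The coefficients of $CD_0$ are nonnegative. The confining blocks therefore show that each $C_s$ is a nonnegative multiple of a polynomial close to $P$.

Every coefficient of $PR$ in $[-Wm,(W+B)m]$ exceeds $1$. Replacing $P$ by a close polynomial changes it by at most $2B\gamma<1$. So each nonzero $C_sR$ is positive on that range.

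Since $C\ne0$, the product $CR$ has nonzero coefficients in every residue class modulo $m$. A numerator coefficient can be nonzero only at the slope of an atom. In a confining block, $C\Delta$ must therefore meet every residue class, so every $C_s$ is nonzero.

It follows that $CR$ is positive throughout every window. All $k$ slopes are thus in use, each by exactly one atom. Hence every coefficient of $CN_0$ lies in $\mathcal H$.

By (6) and (P), the coefficient of $U^p$ in the first equation block vanishes at all $g\notin O$. This says that $C$ is sparse. As $c_{s,o}>0$, equations (6) and (8) show that all residuals vanish. In particular, the numbers $T_0(c_s)$ and all spare $c_{s,i}$ have a common value $\lambda>0$.

The power block now gives $T_j(c_s)=\lambda\tau_s^j$ for some real $\tau_s$. The last equation block becomes (1), so every $\tau_s=0$ and $C=\lambda C_*$. Lemma A.1 proves (a).

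**Step 5: The slow curve.** Let $r=2^m$ and $\tau_s=t^{2^{m-1-s}}$. Define a sparse $C^t$ by $T_j(c_s)=\tau_s^j$, with all spare entries equal to $1$. Every residual vanishes except that of the last equation block at stage $0$, which equals $\tau_0^2=t^r$. Let $j_0$ be its position after shifting.

For small $|t|$, the pair $(C^tD_0,\ C^tN_0-t^rV^pz^{j_0})$ defines a mixture $G_t\in\mathcal G_k(\Theta)$, and

$$
f_{G_t}-f_*=-t^r\,\frac{V^pz^{j_0}}{C^tD_0}.\tag{9}
$$

Its parameter $\theta(t)$, normalized at atom $0$ as in Appendix A.2, is analytic. One of its experts is proportional to $(V+tU)^p$, so $\theta'(0)\ne0$. Thus $G_t$ is a slow curve of order $r$.

**Step 6: There is no other degenerate direction.** Let dots denote derivatives at $\theta_*$ in a direction $\dot\theta$. We claim that

$$
\dot f+\lambda V^pz^{j_0}/D_*=0\quad\Longrightarrow\quad\lambda=0\ \text{ and }\ \dot\theta\in\mathbb R\,\theta'(0).\tag{10}
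$$

The hypothesis says that $(\dot N+\lambda V^pz^{j_0})D_0=N_0\dot D$, where $\dot D=\sum_j(\dot w_j+w_j^*\dot\beta_jx)z^j$. By coprimality,

$$
\dot D=(C+x\widetilde C)D_0,\qquad \dot N+\lambda V^pz^{j_0}=(C+x\widetilde C)N_0
$$

for polynomials $C,\widetilde C$ in $z$ of degree at most $L$.

Suppose $\widetilde C\ne0$, with lowest exponent $j$. Then $j>0$, since $\dot\beta_0=0$. Comparing coefficients of $x^{p+1}z^j$ gives $\alpha_j[\widetilde C]_j[D_0]_0=\alpha_0[\widetilde C]_j[D_0]_0$. This contradicts Step 3, so $\widetilde C=0$.

Consequently $[CN_0]_j-\lambda V^p\mathbf 1_{j=j_0}=\dot w_jh_j^*+w_j^*\dot h_j$, which is divisible by $(a_j^*x+b_j^*)^{p-1}$. We apply this in three places.

- In the first equation block, at $g\notin O$, it shows that $C$ is sparse.
- In (8), it shows that all residuals vanish, except that $T_2(c_0)=\lambda$.
- In (7), it shows that $T_j(c_s)=0$ for all $j\ge2$.

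Hence $\lambda=0$ and $T_1(c_s)=0$ for $s\le m-2$. So $C$ is determined by $T_0(c_0)$ and $T_1(c_{m-1})$, and lies in a plane containing $C_*$. The normalization $\dot w_0=0$ gives $[C]_0=0$, which cuts this plane to a line. Since $C$ determines $\dot\theta$, and $\theta'(0)$ is a solution by (9), the claim follows.

**Step 7: The exact exponent.** Use local coordinates $\theta=\theta(t)+Hv$, where the columns of $H$ form a basis of a complement of $\theta'(0)$. Then
$$\mathcal D(G,G_*)=c_1|t|+O(t^2+\|v\|),\qquad c_1>0.\tag{11}$$
By (9) and the fundamental theorem of calculus in $v$,

$$
f_\theta-f_*=\xi^\top\Psi(\cdot\,;\theta),\qquad \xi=(t^r,v),
$$

with $\Psi$ smooth. By (10), the matrix $\Sigma=\mathbb E\,\Psi(X;\theta_*)\Psi(X;\theta_*)^\top$ is positive definite. So $\|f_\theta-f_*\|\asymp|t|^r+\|v\|\gtrsim\mathcal D(G,G_*)^r$ near $\theta_*$. With the localization in Appendix A.2, this proves (b).

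**Step 8: The limit law.** The argument parallels the theory of information matrices of corank one (Rotnitzky et al., 2000). By (2) and (b), $\widehat\theta\to\theta_*$ in probability. With $\zeta=\sqrt n\,\xi$, the least squares criterion minus $\sum_i\varepsilon_i^2$ equals

$$
\zeta^\top\Sigma_n(\theta)\zeta-2\zeta^\top Z_n(\theta),
$$

where $\Sigma_n(\theta)=n^{-1}\sum_i\Psi\Psi^\top(X_i;\theta)$ and $Z_n(\theta)=n^{-1/2}\sum_i\varepsilon_i\Psi(X_i;\theta)$.

A class indexed by a bounded Euclidean set, and Lipschitz in the index with a square-integrable constant, is Donsker (van der Vaart, 1998, Example 19.7). So whenever $\theta_n\to\theta_*$ in probability,
$$\Sigma_n(\theta_n)=\Sigma+o_P(1),\qquad Z_n(\theta_n)=Z_n(\theta_*)+o_P(1).$$
The centered criterion is nonpositive at $\widehat\theta$, which gives $\widehat\zeta=O_P(1)$.

Since $r$ is even, $\widehat\zeta$ lies in the half-space $\{\zeta_1\ge0\}$. Let $\widetilde\zeta$ minimize $\zeta^\top\Sigma\zeta-2\zeta^\top Z_n(\theta_*)$ over this half-space. With probability tending to one, $\widetilde\zeta$ corresponds to a parameter of the model. Comparing the criterion at the two points and using strong convexity gives $\widehat\zeta=\widetilde\zeta+o_P(1)$.

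The coordinate $\widetilde\zeta_1$ is the positive part of the first coordinate of $\Sigma^{-1}Z_n(\theta_*)$. By the central limit theorem,

$$
\sqrt n\,\widehat t^{\,r}\ \xrightarrow{d}\ \sqrt{\nu(\Sigma^{-1})_{11}}\,\max(Z,0),\qquad \widehat v=O_P(n^{-1/2}).
$$

Substituting into (11) proves (c). ∎
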